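\documentclass[12pt,a4paper]{article}
\usepackage[margin=25mm]{geometry}
\usepackage{amssymb,amsthm,amsmath,enumerate}
\numberwithin{equation}{section}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\theoremstyle{definition}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{rem}[thm]{Remark}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{prob}[thm]{Problem}

\newcommand{\diag}{\operatorname{diag}}
\newcommand{\adj}{\operatorname{adj}}

\title{Finite free position of maximal abelian $\ast$-subalgebras by a dimension count}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Let ${\cal D}_n$ be the algebra of complex diagonal $n\times n$ matrices and let $U$ be unitary. Ueda proved that ${\cal D}_n$ and $U{\cal D}_nU^*$ are in finite free position, additive or multiplicative, exactly when the minors of $U$ of each order have a common modulus, and that this happens exactly when $n\le3$ and $\sqrt n\,U$ is a complex Hadamard matrix. We give a short, self-contained proof. The bound $n\le 3$ comes from one observation: a Hermitian matrix in finite free position with ${\cal D}_n$ is zero as soon as its $(1,1)$ and $(1,2)$ entries are zero, and this is only three real linear conditions.

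The same count shows that, for every $n\ge2$, the largest dimension of a self-adjoint subspace in finite free position with ${\cal D}_n$ is three. We also shorten the proof of Ueda's monotonicity theorem for the uniform-minor discrepancy.
\end{abstract}

\section{Introduction}

We write ${\cal M}_n$ for the algebra of complex $n\times n$ matrices, ${\cal U}_n$ for its unitary group and ${\cal D}_n$ for its diagonal subalgebra. Put $[n]:=\{1,\dots,n\}$ and $N_{n,r}:=\binom nr$. For $A\in{\cal M}_n$, let $\chi_A(x):=\det(xI_n-A)$, and let $A[I,J]$ be the submatrix with rows in $I$ and columns in $J$.

Marcus, Spielman and Srivastava \cite{MSS22} realized two convolutions of polynomials, studied by Szeg\H{o} \cite{S22} and Walsh \cite{W22}, as expected characteristic polynomials; see also \cite{Mar21}. With $Q$ a Haar random element of ${\cal U}_n$, these {\it finite free convolutions} are
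$$
\chi_A\boxplus_n\chi_B:=\mathbb{E}\,\chi_{A+QBQ^*},
\qquad
\chi_A\boxtimes_n\chi_B:=\mathbb{E}\,\chi_{AQBQ^*}.
$$
As in \cite{ALR25}, the pair $A,B$ is in {\it additive finite free position} when the first average equals $\chi_{A+B}$, and in {\it multiplicative finite free position} when the second equals $\chi_{AB}$. The same terms apply to two sets of matrices when the identity holds for every $A$ in the first set and every $B$ in the second.

Each maximal abelian $\ast$-subalgebra (MASA) of ${\cal M}_n$ is a unitary conjugate of ${\cal D}_n$. For pairs of MASAs, the question is therefore the following one, posed and solved by Ueda \cite{U26}.

\begin{prob}\label{prob:main}
Find all $n$ and $U\in{\cal U}_n$ such that ${\cal D}_n$ and $U{\cal D}_nU^*$ are in additive, or in multiplicative, finite free position.
\end{prob}

Recall that an $N\times N$ matrix $H$ is {\it complex Hadamard} when its entries have modulus one and $HH^*=NI_N$. Ueda's answer, which is Theorem~\ref{thm:MASA} below, is that either kind of finite free position is equivalent to each of these conditions:
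\begin{itemize}
\item every minor of $U$ of order $r$ has squared modulus $N_{n,r}^{-1}$, for $1\le r\le n$;
\item $n\le3$ and $\sqrt n\,U$ is complex Hadamard.
\end{itemize}

The proof in \cite{U26}, the only earlier one we know, starts from a theorem of Arizmendi, Lehner and Rosenmann \cite{ALR25}. They showed that a matrix is in finite free position with ${\cal D}_n$ precisely when it is {\it principally balanced}, meaning that its principal minors depend only on their order. Ueda converts this into the condition on the minors of $U$ by comparing coefficients. He then normalizes the first row of $U$, evaluates the minors of order two, obtains $n$ equidistant points in the plane, and deduces $n\le3$ from the rank of their Gram matrix.

We obtain the bound without looking at $U$. On any real vector space of principally balanced Hermitian matrices of size $n\ge2$, the map
$$
B\longmapsto(b_{11},b_{12})\in\mathbb{R}\times\mathbb{C}
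$$
is injective (Lemma~\ref{lem:three}). The Hermitian elements of a MASA form a space of dimension $n$, so $n\le3$. The classification then closes in a cycle of three short implications. The comparison of coefficients of $U$'s minors, the normalization, the distances and the Gram matrix are no longer needed. We also prove the result of \cite{ALR25} in a few lines, for both convolutions at once and without their coefficient formulas. Thus the whole argument rests on textbook determinant identities and the invariance of Haar measure.

The count uses no algebra structure. It shows that a self-adjoint subspace in finite free position with ${\cal D}_n$ has dimension at most three, and this is sharp for every $n\ge2$ (Corollary~\ref{cor:three}).

Section~\ref{sec2} relates finite free position to principal minors, and Section~\ref{sec3} proves the classification. Section~\ref{sec4}, which is not needed for the classification, shortens the proof of the second main result of \cite{U26}, the monotonicity of the uniform-minor discrepancy. We do not revisit the other results on the discrepancy in \cite{U26}.

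\section{Exterior powers and principal minors}\label{sec2}

For $I\subset[n]$, put $m_I(B):=\det B[I,I]$, with $m_\emptyset(B):=1$. For numbers $d_1,\dots,d_n$, put $d_I:=\prod_{i\in I}d_i$. The set of principally balanced matrices in ${\cal M}_n$ is denoted by ${\cal B}_n$. The determinant identities that we use can be found in \cite[Section 0.8]{HJ13}.

In the standard basis, the $r$-th exterior power of $X\in{\cal M}_n$ is the matrix of minors $\bigwedge^rX=(\det X[I,J])_{|I|=|J|=r}$. The Cauchy--Binet formula says that $X\mapsto\bigwedge^rX$ is multiplicative, and this map clearly preserves adjoints and the identity. Hence $\bigwedge^rU$ is unitary for $U\in{\cal U}_n$. For $D=\diag(d_1,\dots,d_n)$, the matrix $\bigwedge^rD$ is diagonal with entries $d_J$, so the diagonal entries of $\bigwedge^r(UDU^*)$ are
\begin{equation}\label{eq:CB}
m_I(UDU^*)=\sum_{|J|=r}|\det U[I,J]|^2\,d_J,\qquad |I|=r.
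\end{equation}

The next statement is contained in \cite[Theorems 4.7 and 6.12]{ALR25}.

\begin{prop}\label{prop:balanced}
A matrix $B\in{\cal M}_n$ is in additive finite free position with every $A\in{\cal D}_n$ if and only if $B\in{\cal B}_n$. The same is true of multiplicative finite free position.
\end{prop}

\begin{proof}
For $A=\diag(a_1,\dots,a_n)$ and $C\in{\cal M}_n$, multilinearity of the determinant gives
$$
\chi_{A+C}(x)=\sum_{I\subset[n]}(-1)^{|I|}m_I(C)\prod_{i\notin I}(x-a_i),
\qquad
\chi_{AC}(x)=\sum_{I\subset[n]}(-1)^{|I|}m_I(C)\,x^{n-|I|}a_I.
$$
In each sum, the polynomials in $x,a_1,\dots,a_n$ that multiply the $m_I(C)$ are linearly independent: set $x=0$ in the first and $x=1$ in the second. Taking $C=B$ and $C=QBQ^*$, we see that either kind of finite free position with all of ${\cal D}_n$ is equivalent to
\begin{equation}\label{eq:mean}
m_I(B)=\mathbb{E}\,m_I(QBQ^*)\qquad\text{for all }I\subset[n].
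\end{equation}
The right side depends only on $r=|I|$, because permuting the rows of $Q$ preserves its distribution. Its sum over all $|I|=r$ is $\sum_{|I|=r}m_I(B)$, because the sum of the principal minors of order $r$ is invariant under conjugation. So the right side is the arithmetic mean of the principal minors of $B$ of order $r$, and \eqref{eq:mean} says exactly that $B\in{\cal B}_n$.
\end{proof}

\section{Finite free position of MASAs}\label{sec3}

Here is the solution of Problem~\ref{prob:main}. Conditions (1)--(4) are numbered as in \cite[Theorem 3.1]{U26}.

\begin{thm}[Ueda]\label{thm:MASA}
For $n\ge1$ and $U\in{\cal U}_n$, the statements below are equivalent.
\begin{enumerate}
\item[(A)] ${\cal D}_n$ and $U{\cal D}_nU^*$ are in additive finite free position.
\item[(M)] ${\cal D}_n$ and $U{\cal D}_nU^*$ are in multiplicative finite free position.
\item[(1)] $U{\cal D}_nU^*\subseteq{\cal B}_n$.
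\item[(2)] $|\det U[I,J]|^2=N_{n,r}^{-1}$ whenever $1\le r\le n$ and $|I|=|J|=r$.
\item[(3)] $\sqrt{N_{n,r}}\,\bigwedge^rU$ is complex Hadamard for $1\le r\le n$.
\item[(4)] $n\le3$ and $\sqrt n\,U$ is complex Hadamard.
\end{enumerate}
\end{thm}

The restriction on $n$ comes from the following lemma.

\begin{lem}\label{lem:three}
Let $n\ge2$, and let ${\cal V}\subseteq{\cal B}_n$ be a real vector space of Hermitian matrices. Then $\dim_{\mathbb{R}}{\cal V}\le3$.
\end{lem}

\begin{proof}
Suppose that $B=(b_{ij})\in{\cal V}$ has $b_{11}=b_{12}=0$. The diagonal entries of $B$ are equal, so they all vanish. For $i\ne j$, we then have
$$
-|b_{ij}|^2=m_{\{i,j\}}(B)=m_{\{1,2\}}(B)=0.
$$
Thus $B=0$, and the real linear map $B\mapsto(b_{11},b_{12})$ embeds ${\cal V}$ in $\mathbb{R}\times\mathbb{C}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:MASA}]
Proposition~\ref{prop:balanced} gives (A) $\Leftrightarrow$ (1) $\Leftrightarrow$ (M). Since $\bigwedge^rU$ is unitary, (3) is a restatement of (2).

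\smallskip\noindent
{\bf (1) $\Rightarrow$ (4):} The Hermitian elements of $U{\cal D}_nU^*$ form a real vector space of dimension $n$, so $n\le3$ by Lemma~\ref{lem:three}. The projection onto the $j$-th column of $U$ belongs to $U{\cal D}_nU^*$. Its diagonal entries $|u_{1j}|^2,\dots,|u_{nj}|^2$ are therefore equal, and hence equal to $1/n$.

\smallskip\noindent
{\bf (4) $\Rightarrow$ (2):} The only orders that occur are $1$, $n-1$ and $n$. The entries of $U$ have squared modulus $1/n$. So do the minors of order $n-1$, which up to sign are the entries of $\adj U=(\det U)U^*$. Finally, $|\det U|=1$.

\smallskip\noindent
{\bf (2) $\Rightarrow$ (1):} By \eqref{eq:CB}, $m_I(UDU^*)=N_{n,r}^{-1}\sum_{|J|=r}d_J$ for every $I$ with $|I|=r$.
\end{proof}

\begin{rem}
The steps (2) $\Leftrightarrow$ (3) and (2) $\Rightarrow$ (1) are the same as in \cite{U26}. The equality of the products $b_{ij}b_{ji}$, $i\ne j$, for a principally balanced matrix is the order-two case of an observation of Huang and Oeding on cycle-sums \cite[Proposition 2.4]{HO17}. What Lemma~\ref{lem:three} adds is to apply it to a whole linear space, in which one can make an off-diagonal entry vanish.
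\end{rem}

The number three is optimal in every size $n\ge2$.

\begin{cor}\label{cor:three}
Let $n\ge2$. The largest dimension of a complex subspace of ${\cal M}_n$ that is closed under adjoints and is in additive (or multiplicative) finite free position with ${\cal D}_n$ is three.
\end{cor}

\begin{proof}
The complex dimension of such a subspace is the real dimension of its Hermitian part, which is at most three by Proposition~\ref{prop:balanced} and Lemma~\ref{lem:three}. For equality, take all matrices with one constant $a$ on the diagonal, one constant $b$ above it and one constant $c$ below it. They form a three-dimensional space closed under adjoints. In each of them, any two principal submatrices of the same size coincide, so the space lies in ${\cal B}_n$.
\end{proof}

For $a=0$ and $bc\ne0$, these examples are diagonally similar to multiples of the Toeplitz matrices in \cite[Theorem 1.1]{HO17}.

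\section{Monotonicity of the uniform-minor discrepancy}\label{sec4}

For $U\in{\cal U}_n$ and $0\le r\le n$, Ueda measures the failure of condition (2) by
$$
\Delta_r(U):=\Bigl(|\det U[I,J]|^2-N_{n,r}^{-1}\Bigr)_{|I|=|J|=r},
\qquad
\delta_r(U):=\|\Delta_r(U)\|_F^2,
$$
where $\|\cdot\|_F$ is the Frobenius norm. The following result is \cite[Theorem 4.4]{U26}, together with the decomposition obtained in its proof.

\begin{thm}[Ueda]\label{thm:mono}
Let $U\in{\cal U}_n$. Then $\delta_r(U)=\delta_{n-r}(U)$ for $0\le r\le n$. For $1\le r\le n/2$, the matrix $\Delta_r(U)$ is unitarily equivalent to $\Delta_{r-1}(U)\oplus R_r(U)$ for some matrix $R_r(U)$, and so $\delta_{r-1}(U)\le\delta_r(U)$.
\end{thm}

The proof in \cite{U26} depends on an incidence identity, established there by a cofactor computation \cite[Lemma 2.2]{U26}. We obtain that identity by differentiating $U^*(D+tI_n)U=U^*DU+tI_n$.

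Regard $d_1,\dots,d_n$ as variables and put $D=\diag(d_1,\dots,d_n)$. Let ${\cal P}=\bigoplus_{r=0}^n{\cal P}_r$ be the space of polynomials with orthonormal basis $\{d_J:J\subset[n]\}$, graded by degree. Define operators on ${\cal P}$ by
$$
L:=\sum_{i=1}^n\frac{\partial}{\partial d_i},
\qquad
S_U\,d_J:=m_J(U^*DU).
$$
By \eqref{eq:CB}, $S_U$ acts on ${\cal P}_r$ by the matrix $(|\det U[I,J]|^2)_{I,J}$.

\begin{lem}\label{lem:commute}
$LS_U=S_UL$ for every $U\in{\cal U}_n$.
\end{lem}

\begin{proof}
Since $L$ is the derivative in the direction $(1,\dots,1)$,
\[
LS_U\,d_J=\frac{d}{dt}\Big|_{t=0}m_J(U^*DU+tI_n)=\sum_{j\in J}m_{J\setminus\{j\}}(U^*DU)=S_UL\,d_J.\qedhere
\]
\end{proof}

The remaining steps follow Ueda's argument. The commutator used below is the classical $\mathfrak{sl}_2$ relation on the Boolean lattice; see \cite{P82}.

\begin{proof}[Proof of Theorem~\ref{thm:mono}]
Jacobi's identity for complementary minors gives $|\det U[I,J]|=|\det U[I^c,J^c]|$, and hence the symmetry.

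Put $T_U:=S_U-\mathbb{E}\,S_Q$. The proof of Proposition~\ref{prop:balanced} shows that $\mathbb{E}\,S_Q\,d_J$ is the mean of the monomials $d_I$ with $|I|=|J|$. Thus $T_U$ acts on ${\cal P}_r$ by $\Delta_r(U)$. By Lemma~\ref{lem:commute}, $L$ commutes with $T_U$ and with $T_U^*=T_{U^*}$. Therefore $T_U$ commutes with both $L$ and $L^*$.

We have $Ld_J=\sum_{j\in J}d_{J\setminus\{j\}}$ and $L^*d_J=\sum_{i\notin J}d_{J\cup\{i\}}$. In the commutator, the terms that exchange an element of $J$ for one outside $J$ cancel, leaving
$$
(LL^*-L^*L)\,d_J=(n-2|J|)\,d_J.
$$
For $1\le r\le n/2$, it follows that $LL^*$ is positive definite on ${\cal P}_{r-1}$. Hence $V:=L^*(LL^*)^{-1/2}$ is an isometry from ${\cal P}_{r-1}$ into ${\cal P}_r$, and
$$
\Delta_r(U)V=V\Delta_{r-1}(U),\qquad V^*\Delta_r(U)=\Delta_{r-1}(U)V^*.
$$
So the range of $V$ reduces $\Delta_r(U)$, and the restriction to it is unitarily equivalent to $\Delta_{r-1}(U)$. Taking Frobenius norms gives the inequality.
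\end{proof}

\end{document}
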